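# How fast does the cost of manipulating an election grow with the number of candidates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For most common voting protocols, manipulation by a coalition of weighted voters is NP-complete once there are a few candidates, and Conitzer, Lang and Sandholm determined how many. Such results need very large weights: for a fixed number $m$ of candidates, these problems can be solved in time polynomial in the coalition's total weight $W$. We ask for the degree of that polynomial. Assuming the Exponential Time Hypothesis, we determine its growth in $m$ up to a constant factor. For making a given candidate win, the best exponent of $W$ is $\Theta(m)$ for *maximin*, *Borda*, *veto*, and every other nonconstant scoring protocol not equivalent to plurality. It is $\Theta(m^2)$ for *STV*, *Copeland*, and the *randomized cup*. For *plurality with runoff* it is at most 1. For making a given candidate lose, it is $\Theta(m^2)$ for STV and the randomized cup. The reductions also show, without any hypothesis, that destructive manipulation of the randomized cup is NP-complete for every sufficiently large fixed $m$.

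# 1 Introduction

Agents who disagree about a joint decision commonly settle the matter by a vote. By the Gibbard–Satterthwaite theorem [10, 16], every nondictatorial protocol with at least three possible winners sometimes rewards an insincere ballot. Bartholdi, Tovey and Trick [2] and Bartholdi and Orlin [1] studied a computational defense: choose a protocol for which a profitable ballot is hard to find.

Their hardness results need an unbounded number of candidates. Conitzer and Sandholm [5] showed that a constant number suffices when a coalition of weighted voters manipulates. Conitzer, Lang and Sandholm [4, 6] then classified nine protocols by the number of candidates at which NP-completeness begins, and proposed this number as a way to compare protocols. Hemaspaandra and Hemaspaandra [11] extended the classification to all scoring protocols.

These are all results of weak NP-hardness. With $m$ fixed, dynamic programming finds a manipulation in time polynomial in the coalition's weight $W$ (see [8] for scoring protocols). When weights count seats, shares or inhabitants, the protection that a protocol offers therefore depends on the degree of this polynomial. NP-completeness does not say whether the degree grows with $m$ at all. So we ask: *how does the best possible exponent of $W$ depend on the number of candidates?*

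We answer this for the nine protocols of [4] and for all scoring protocols. Under the Exponential Time Hypothesis (ETH), the protocols with an NP-complete constructive manipulation problem fall into three classes:

- the exponent is at most $1$ for plurality with runoff;
- it is $\Theta(m)$ for maximin and the NP-complete scoring protocols;
- it is $\Theta(m^2)$ for STV, Copeland and the randomized cup.

This ordering differs from the one given by the thresholds. Plurality with runoff is NP-complete at three candidates and is in the lowest class. The randomized cup needs seven and is in the highest.

The closest work in method concerns bin packing with $d$ bins. Under ETH, Jansen, Kratsch, Marx and Schlotter [13] ruled out an exponent of $o(d/\log d)$, and Bringmann, Dürr and Węgrzycki [3] recently ruled out $o(d)$. Our bounds for veto and maximin are short consequences of [3]. For general scoring protocols we extend the construction of [3]. The quadratic bounds are our main contribution. They come from showing that STV, Copeland and the randomized cup can each simulate $k^2$ bins with only $O(k)$ candidates.

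Section 2 recalls the protocols, and Section 3 defines the problems and the exponent. Section 4 contains the results and their proofs. Section 5 tabulates them and lists open questions.

# 2 Voting protocols

There are $m$ candidates. A vote is a ranking of the candidates with a positive integer weight. The *margin* $D(u,v)$ is the weight ranking $u$ above $v$ minus the weight ranking $v$ above $u$. We say that $u$ *beats* $v$ if $D(u,v)>0$.

- *Scoring protocols.* Given integers $\alpha_1\ge\dots\ge\alpha_m$, a vote of weight $w$ gives $w\alpha_i$ points to its $i$th candidate. The highest total wins. Examples are *plurality* $(1,0,\dots,0)$, *veto* $(1,\dots,1,0)$ and *Borda* $(m-1,\dots,0)$.
- *Maximin.* The candidate $u$ with the highest score $\min_{v\ne u}D(u,v)$ wins.
- *Copeland.* The candidate $u$ with the highest score $\sum_{v\neq u}\operatorname{sign}D(u,v)$ wins.
- *Single transferable vote (STV).* In each round, every vote supports its highest remaining candidate, and the least supported candidate is removed. The last one left wins.
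- *Plurality with runoff.* The two candidates with the highest plurality scores are compared by majority.
- *Cup.* The candidates are seeded on the leaves of a balanced binary tree, meaning one whose leaf depths differ by at most one. They then play a knockout tournament of majority comparisons. In the *regular cup* the seeding is known in advance. In the *randomized cup* it is drawn uniformly after the vote. Our results hold for every choice of balanced trees.

Ties are broken by a fixed priority order on the candidates. Among our reductions, only the one for Copeland refers to this order. There the favored candidate has the lowest priority, so it must win outright, as in [4].

# 3 Manipulating an election

We use the model of [4, 5], in which the coalition knows all the other votes.

**Definition 1** In CONSTRUCTIVE CW-MANIPULATION, the input consists of the nonmanipulators' weighted votes, the manipulators' weights, and a candidate $p$. The question is whether the manipulators can vote so that $p$ wins. For the randomized cup the input also contains a rational $r\in[0,1]$, and $p$ must win with probability above $r$.

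**Definition 2** DESTRUCTIVE CW-MANIPULATION has the same input, with a candidate $h$ in place of $p$. The question is whether the manipulators can keep $h$ from winning or, for the randomized cup, push its winning probability below $r$.

**Definition 3** Fix a protocol, a number $m$ of candidates, and one of the two problems. The *exponent* $\xi(m)$ is the infimum of all $e\geq 0$ for which the problem has a deterministic algorithm with running time $W^{e}\operatorname{poly}(\ell)$. Here $W$ is the manipulators' total weight and $\ell$ is the binary length of the input. The algorithm and the polynomial may depend on the protocol and on $m$.

Problems in P have exponent 0. In all our hard instances the nonmanipulators have total weight $O(W)$. So the lower bounds remain true if $W$ denotes the weight of the whole electorate.

Call a CNF formula *sparse of size $\nu$* if it has at most $\nu$ variables and at most $\nu$ clauses, each clause has at most three literals, and each variable occurs in at most three clauses. Satisfiability of sparse formulas is NP-complete, by a linear-size reduction from 3-SAT [17]. ETH asserts that 3-SAT needs time exponential in the number of variables. By the sparsification lemma [12], it has the following consequence, which is all that we use:

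> There is an $\varepsilon_0>0$ such that satisfiability of sparse formulas of size $\nu$ cannot be decided in time $O(2^{\varepsilon_0\nu})$.

Throughout, $c_0=\varepsilon_0/(32\log_2 10)$.

# 4 Complexity of manipulation

We first record the known classification.

**Theorem 1** *[4, 5, 6, 11]*

- CONSTRUCTIVE CW-MANIPULATION *becomes NP-complete at 3 candidates for STV and plurality with runoff, at 4 for maximin and Copeland (where $p$ must win outright), and at 7 for the randomized cup. It is in P for the regular cup.*
- *For a scoring protocol, it is NP-complete if $\alpha_2>\alpha_m$, and in P otherwise.*
- DESTRUCTIVE CW-MANIPULATION *becomes NP-complete at 3 candidates for STV and plurality with runoff. It is in P for scoring protocols, maximin, Copeland and the regular cup.*

Destructive manipulation of the randomized cup was left open in [4].

## 4.1 New results on *constructive* manipulation

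We prove the lower bounds first and then the algorithms that match them.

### 4.1.1 Hardness results

All our reductions go through the following generalization of PARTITION.

**Definition 4** Fix a nonconstant vector $\beta\in\mathbb Z^d$. An instance of $\beta$-PARTITION consists of *items* with positive integer weights $w_1,\dots,w_n$ of sum $W$, and a target $t\in\mathbb Z^d$ with $\sum_jt_j=W\sum_j\beta_j$. The question is whether there are rearrangements $v_1,\dots,v_n$ of $\beta$ with $\sum_iw_iv_i=t$.

The case $\beta=(1,0,\dots,0)$ is called $d$-PARTITION. It asks for a distribution of the items into $d$ bins with loads $t_1,\dots,t_d$. In this case we assume $t\ge0$, since any other instance can be replaced by a fixed no-instance.

**Lemma 1** *For every $d\ge3$ and every nonconstant $\beta\in\mathbb Z^d$, satisfiability of sparse formulas of size $\nu$ reduces in polynomial time to $\beta$-PARTITION with $W\le10^{32\nu/d}\operatorname{poly}(\nu)$. The polynomials may depend on $\beta$.*

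For $d$-PARTITION this is, apart from the constant, due to Bringmann, Dürr and Węgrzycki [3]. Step 1 below adapts their method of reusing digits by a greedy assignment. Steps 2 and 3 handle arbitrary $\beta$ by confining each item to two rearrangements.

**Proof.** After sorting and translating $\beta$, assume $b=\beta_1\ge\dots\ge\beta_d=0$. Fix $r$ with $\gamma=\beta_r-\beta_{r+1}>0$. A *direction* is a difference $\mathbf e_i-\mathbf e_j$ of two distinct unit vectors.

*Step 1: one vector equation.* We may assume that no clause is empty or repeats a variable. Form the bipartite graph that joins each variable to the clauses containing it. Its degrees are at most 3.

At each vertex, certain sets of incident edges are *allowed*. At a variable, these are the empty set and the full set. At a clause, a set is allowed if making exactly the corresponding variables true satisfies the clause. Each vertex has between one and seven allowed sets.

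Take a 0/1 unknown $z_f$ for each edge $f$, and a 0/1 unknown $z_{v,A}$ for each vertex $v$ and each set $A$ allowed at $v$. The formula is satisfiable if and only if the following system has a solution:
$$\sum_Az_{v,A}-1=0\quad(\text{all }v),\qquad \sum_{A\ni f}z_{v,A}-z_f=0\quad(\text{all }v\text{ and all }f\text{ at }v).\tag{1}$$

Let $q=\lfloor(d-1)/2\rfloor\ge d/4$. Spread the variables evenly over coordinates $1,\dots,q$ and the clauses evenly over coordinates $q+1,\dots,2q$. Write $\mu(v)$ for the coordinate of $v$. A vertex *occupies* its coordinate, and an edge occupies the coordinates of both its ends. At most $4\lceil\nu/q\rceil$ objects occupy any one coordinate. So we can greedily give each vertex and edge a number $\chi\in\{0,\dots,8\lceil\nu/q\rceil-1\}$ such that objects sharing a coordinate get different numbers.

Let $\sigma_v=1$ for variables and $\sigma_v=-1$ for clauses. Give each unknown $z_s$ a size $g_s$ and a direction $u_s$:

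- $z_{v,A}$ has size $10^{\chi(v)}+\sum_{f\in A}10^{\chi(f)}$ and direction $\sigma_v(\mathbf e_{\mu(v)}-\mathbf e_d)$;
- $z_f$, where $f$ joins variable $x$ to clause $y$, has size $10^{\chi(f)}$ and direction $\mathbf e_{\mu(y)}-\mathbf e_{\mu(x)}$.

Put $\tau=\sum_v10^{\chi(v)}\sigma_v(\mathbf e_{\mu(v)}-\mathbf e_d)$. We claim that (1) is equivalent to
$$\sum_sz_sg_su_s=\tau.\tag{2}$$
In a coordinate $i<d$, the difference between the two sides of (2) is, up to sign, the sum of the left sides in (1) that have $\mu(v)=i$, each multiplied by a different power of 10. Those left sides have absolute value below 10, so the sum vanishes exactly when all of them do. Coordinate $d$ follows from the others, because the entries of every direction sum to zero.

*Step 2: two rearrangements for each direction.* For $u=\mathbf e_i-\mathbf e_j$, fix a rearrangement $P_u$ of $\beta$ with $\beta_{r+1}$ in place $i$ and $\beta_r$ in place $j$. Exchanging these two entries gives $P_u+\gamma u$. Let $\lambda_u=2P_u+\gamma u$.

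By the rearrangement inequality, a rearrangement $v$ maximizes $\langle\lambda_u,v\rangle$ exactly when no two places are strictly ordered one way by $\lambda_u$ and the other way by $v$. Outside places $i$ and $j$, the vector $\lambda_u$ equals $2P_u$. In those two places it has a common value strictly between $2\beta_{r+1}$ and $2\beta_r$. Hence the maximizers are exactly $P_u$ and $P_u+\gamma u$.

*Step 3: the items.* Give the directions distinct indices $\iota(u)\in\{0,\dots,d^2-1\}$. Let $n$ be twice the number of unknowns, and put
$$G=\sum_sg_s,\qquad M=2bG+1,\qquad B=bn+1.$$
For each $s$, create two items, of weights $MB^{\iota(u_s)}+g_s$ and $MB^{\iota(u_s)}$. The target is
$$t=\sum_s\bigl(MB^{\iota(u_s)}\lambda_{u_s}+g_sP_{u_s}\bigr)+\gamma\tau .$$
Its entries have the required sum. Since $n=O(\nu)$ and $G=O(\nu\,10^{32\nu/d})$, the bound on $W$ holds.

If $z$ solves (2), assign $P_{u_s}+\gamma z_su_s$ and $P_{u_s}+\gamma(1-z_s)u_s$ to the two items of $s$. The weighted sum is $t$.

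Conversely, suppose that assigning $v_s$ and $v'_s$ to the two items of each $s$ gives $t$. Then
$$\Bigl[\sum_sg_s(v_s-P_{u_s})-\gamma\tau\Bigr]+M\sum_uB^{\iota(u)}\Bigl[\sum_{s:\,u_s=u}(v_s+v_s'-\lambda_u)\Bigr]=0 .$$
The entries of $\tau$ have absolute value at most $G$, so those of the first bracket have absolute value below $M$. The entries of the other brackets have absolute value below $B$. Reducing modulo $M$, and then repeatedly modulo $B$, shows that every bracket vanishes.

Take the inner product of the bracket for $u$ with $\lambda_u$. Since $\lambda_u$ is a sum of two maximizers, every $v_s$ with $u_s=u$ must be a maximizer. By Step 2, $v_s=P_{u_s}+\gamma z_su_s$ with $z_s\in\{0,1\}$. The first bracket now gives (2). ∎

**Corollary 1** *Let $d\geq3$. Suppose that $\beta$-PARTITION, for some nonconstant $\beta\in\mathbb Z^d$, reduces in polynomial time to a manipulation problem with coalition weight $O(W)$. Then that problem is NP-hard, and under ETH its exponent is at least $c_0d$.*

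**Proof.** Compose the reduction with Lemma 1. An algorithm with $e<c_0d$ would decide sparse formulas in time $10^{32e\nu/d}\operatorname{poly}(\nu)=O(2^{\varepsilon_0\nu})$. ∎

The next lemma lets us specify the nonmanipulators by their effect on the tallies. Part (a) is McGarvey's construction [14], part (b) is standard, and part (c) is a quantitative form of a theorem of Saari [15].

**Lemma 2** *Fix $m$ and one of the three cases below. There is a positive integer $\kappa$ with the following property. Given offsets $\delta$ in $\frac12\mathbb Z$, one can compute in polynomial time votes of total weight $O(1+\max|\delta|)$ such that:*

*(a) each margin $D(u,v)$ equals $\kappa\delta(u,v)$, where $\delta$ is antisymmetric; or*

*(b) under a fixed nonconstant scoring vector, each candidate $c$ has score $\kappa\delta(c)$ plus a term independent of $c$; or*

*(c) for every set $R$ of at least two candidates, when exactly $R$ remains, each $c\in R$ has support $\kappa\delta(R,c)$ plus a term depending only on $R$.*

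**Proof.** We may use negative weights, because adding the same weight to all $m!$ rankings changes no margin and no difference of scores or supports. A *swap* consists of a ranking with weight $1$ and the same ranking, with $u$ and $v$ exchanged, with weight $-1$.

(a) A swap with $u$ directly above $v$ adds 2 to $D(u,v)$ and affects no other pair. Take $\kappa=4$.

(b) A swap with $u$ first and $v$ last moves $\alpha_1-\alpha_m$ points from $v$ to $u$. Take $\kappa=2m(\alpha_1-\alpha_m)$. Then $\kappa\delta$ minus its mean is a sum of such moves.

(c) Take $\kappa=2\cdot m!$, so that $\kappa\delta(R,\cdot)$ minus its mean is an integer vector with sum zero. For $u,v\in R$, use a swap whose ranking lists the candidates outside $R$, then $u$, then $v$, then the rest. It moves one unit of support from $v$ to $u$ in $R$. It has no effect on any set not contained in $R$, and it changes the total support in no set. So we can correct the sets one at a time, in order of decreasing size. The number of sets is constant, so the total weight is $O(1+\max|\delta|)$. ∎

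In every reduction below, item $i$ becomes a manipulator of weight $\kappa w_i$. We measure tallies in units of $\kappa$ and drop the common terms. In effect, the manipulators have weights $w_i$ with sum $W$, and the nonmanipulators contribute $\delta$.

Write $x(u,v)$ for the weight of the manipulators who rank $u$ above $v$. Then
$$D(u,v)=\delta(u,v)+2x(u,v)-W .$$
We *fix* a win of $u$ over $v$ by setting $\delta(u,v)=W+1$. We give the pair $(u,v)$ the integer *threshold* $\theta$ by setting $\delta(u,v)=W-2\theta+1$. Then $u$ beats $v$ if $x(u,v)\ge\theta$, and $v$ beats $u$ otherwise.

We begin with the linear bounds.

**Theorem 2** *Assume ETH. For every scoring protocol with $m\ge4$ and $\alpha_2>\alpha_m$,* CONSTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0(m-1)$.*

**Proof.** Reduce from $\beta$-PARTITION with $\beta=(\alpha_2,\dots,\alpha_m)$. The candidates are $p,a_1,\dots,a_{m-1}$. Set $\delta(p)=-\alpha_1W$ and $\delta(a_j)=-t_j-\frac12$.

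Moving $p$ to the top of a vote neither lowers its score nor raises any other score. So we may assume that all manipulators rank $p$ first, and then $p$ has score 0. The remainder of vote $i$ corresponds to an arbitrary rearrangement $v_i$ of $\beta$. With $y=\sum_iw_iv_i$, candidate $a_j$ has score $y_j-t_j-\frac12$. Thus $p$ wins exactly when $y\le t$. The vectors $y$ and $t$ have the same sum, so this means $y=t$. Apply Corollary 1. ∎

**Theorem 3** *Assume ETH. For maximin with $m\ge4$,* CONSTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0(m-1)$.*

**Proof.** We lengthen the cycle of three rivals used in [5]. Reduce from $d$-PARTITION with $d=m-1$. The candidates are $p,a_1,\dots,a_d$, with indices taken modulo $d$. Set
$$\delta(p,a_j)=-11W,\qquad\delta(a_{j+1},a_j)=-9W-2t_j-1,$$
and give all other pairs offset 0.

The score of $p$ is at most $-10W$, with equality if all manipulators rank $p$ first. The smallest margin of $a_{j+1}$ is
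$$D(a_{j+1},a_j)=-10W+2\bigl(x(a_{j+1},a_j)-t_j\bigr)-1,$$
since this is below $-8W$ and its other margins are at least $-W$.

Given a partition, let the items in bin $j$ vote $(p,a_{j+1},a_{j+2},\dots,a_j)$. Then $x(a_{j+1},a_j)=t_j$ for all $j$, and $p$ wins.

Conversely, if $p$ wins, then $x(a_{j+1},a_j)\le t_j$ for all $j$. Every ranking has $a_{j+1}$ above $a_j$ for some $j$. Put each item in such a bin $j$. The loads are at most the targets and have the same sum, so they equal the targets. Apply Corollary 1. ∎

For the quadratic bounds we reduce from $k^2$-PARTITION with $k\ge2$. We index the bins by pairs $(i,j)\in\{1,\dots,k\}^2$ and write $\rho_i=\sum_jt_{ij}$. In STV, a bin will be a transfer of votes from one candidate to another.

**Theorem 4** *Assume ETH. For STV with $m\ge8$,* CONSTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0\lfloor(m-4)/2\rfloor^2$.*

**Proof.** Let $k=\lfloor(m-4)/2\rfloor$. The *active* candidates are $a_0,\dots,a_{k+1}$ and $b_1,\dots,b_k$. The others are $p$, $h$, and one more if $m$ is odd. Put $t_{0j}=t_{k+1,j}=0$ for all $j$, so that $\rho_0=\rho_{k+1}=0$.

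List the candidates so that the list starts with $a_0,\dots,a_{k+1}$ and ends with $p$. For $0\le r<m$, let $R_r$ be the set left after deleting the first $r$ of them. For $r\le k+1$, define
$$y_r(a_i)=\rho_i\quad(i\ge r),\qquad y_r(b_j)=\sum_{i<r}t_{ij}.$$
These values sum to $W$. Choose the offsets as follows.

- In $R_r$ with $r\le k+1$, candidate $a_r$ has offset $-y_r(a_r)-\frac12$. Every other active $c$ has offset $-y_r(c)$. Inactive candidates have offset $W+1$, so they cannot be eliminated in this round.
- In every other set, one candidate has offset $-W-1$ and the rest have offset 0, which forces that candidate's elimination. In $R_r$ with $r>k+1$, it is the next candidate on the list. In a set not of the form $R_r$, it is $p$ if $p$ is present, and otherwise any candidate except $h$.

If the first $k+2$ rounds eliminate $a_0,\dots,a_{k+1}$ in order, then $p$ wins. Otherwise, the first deviation leaves a set that contains $p$ and $h$ and is not of the form $R_r$. Then $p$ is eliminated next, and $h$ wins.

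Given a partition, let the items in bin $(i,j)$ rank $a_i$ first and $b_j$ second. For $r\le k+1$, the coalition's support for each active $c\in R_r$ is $y_r(c)$. So $a_r$ is eliminated from $R_r$, and $p$ wins.

Conversely, suppose that $p$ wins. Let $x_r(c)$ be the coalition's support for $c$ in $R_r$. For $r\le k+1$, candidate $a_r$ is eliminated from $R_r$, so integrality gives
$$x_r(c)-y_r(c)\ \ge\ x_r(a_r)-y_r(a_r)\qquad\text{for all active }c\in R_r .$$
The left sides sum to at most 0. So whenever the right side is nonnegative, $x_r=y_r$ on all active candidates in $R_r$. This applies to $r=0$, because $y_0(a_0)=0$. It then applies to every $r\le k+1$, because $x_r(a_r)\ge x_0(a_r)=\rho_r$.

Hence each manipulator ranks some $a_i$ with $1\le i\le k$ first, and $a_i$ gains no further manipulators before it is eliminated. Its elimination transfers weight $y_{i+1}(b_j)-y_i(b_j)=t_{ij}$ to $b_j$, and these transfers account for all of its weight $\rho_i$. Put an item in bin $(i,j)$ if its vote moves from $a_i$ to $b_j$. This is the required partition. Apply Corollary 1. ∎

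For the two pairwise protocols, we express the bins by pairwise conditions. A *demand system* is a digraph with an integer demand $\theta(u,v)\in[0,W]$ on each arc $u\to v$. The coalition *meets* it if $x(u,v)\ge\theta(u,v)$ on every arc. An arc of demand $W$ must be obeyed by every manipulator.

**Lemma 3** *Let $s\in\{2,3\}$. From an instance of $k^2$-PARTITION one can construct, in polynomial time, a demand system that can be met if and only if the instance has a solution. Its vertices are $u^1,\dots,u^s$ for $u$ in a set $U$ of size $4k$. Its arcs are:*

- *all the inner arcs $u^j\to u^{j+1}$ with $u\in U$ and $j<s$, each of demand $W$;*
- *some outer arcs, each of the form $u^s\to v^1$ with $u\ne v$.*

**Proof.** We first build a system on $U=\{a_i,a_i',b_i,b_i':1\le i\le k\}$. Its first row consists of two copies of the standard example from the dimension theory of partial orders [7].

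| Arcs | Demand |
|---|---|
| $a_l'\to a_i$ for $l\ne i$, and $b_j\to b_l'$ for $l\ne j$ | $W$ |
| $a_i'\to b_j'$ for all $i,j$ | $W$ |
| $a_i\to a_i'$ | $\rho_i$ |
| $b_j'\to b_j$ | $\sum_it_{ij}$ |
| $b_j\to a_i$ for all $i,j$ | $W-t_{ij}$ |

Given a partition, let the items in bin $(i,j)$ vote
$$\{a_l'\}_{l\ne i}\succ\{b_l\}_{l\ne j}\succ a_i\succ a_i'\succ b_j'\succ b_j\succ\{a_l\}_{l\ne i}\succ\{b_l'\}_{l\ne j}.$$
This vote obeys the arcs in the first two rows, the arcs $a_i\to a_i'$ and $b_j'\to b_j$, and every arc in the last row except $b_j\to a_i$. So all demands are met.

Conversely, suppose that all demands are met. No vote obeys both $a_i\to a_i'$ and $a_l\to a_l'$ with $l\ne i$, since that would give $a_i\succ a_i'\succ a_l\succ a_l'\succ a_i$. The demands on these arcs sum to $W$, so each vote obeys exactly one of them. In the same way, each vote obeys exactly one arc $b_j'\to b_j$. Put its item in the corresponding bin $(i,j)$. The vote has $a_i\succ a_i'\succ b_j'\succ b_j$, so it disobeys $b_j\to a_i$. Thus bin $(i,j)$ has load at most $t_{ij}$. The loads sum to $W$, so equality holds in every bin.

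Finally, split each $u$ into $u^1,\dots,u^s$ and add the inner arcs. Replace each arc $u\to v$ by $u^s\to v^1$, with the same demand. Votes meeting the old system meet the new one once each $u$ is replaced by $u^1\succ\dots\succ u^s$. Votes meeting the new system meet the old one once they are restricted to the vertices $u^1$. ∎

**Theorem 5** *Assume ETH. For Copeland with $m\ge50$,* CONSTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0\lfloor(m-2)/24\rfloor^2$.*

**Proof.** We combine Lemma 3 with forced pairwise ties, as in [5], and with padding candidates that adjust scores, as in [9].

Let $k=\lfloor(m-2)/24\rfloor$ and take the system of Lemma 3 with $s=2$. Its vertex set $F$ has size $f=8k$. Add a candidate $p$ of lowest priority and a set $Q$ of $q=m-f-1>2f$ padding candidates.

Give each outer arc its demand as a threshold. On each inner arc set $\delta(u^1,u^2)=-W$. This pair is then tied if its demand is met, and is lost by $u^1$ otherwise.

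All other results are fixed. Inside $F$ they are arbitrary. Candidate $p$ beats all of $Q$ and loses to all of $F$, so its score is $q-f$. Inside $Q$, choose the results so that each member's wins and losses differ by at most one.

It remains to fix the results between $F$ and $Q$. Call *reference outcome* the outcome in which all inner arcs are tied and all outer arcs are won by their tails. For $c\in F$, let $\sigma_c$ be its score against $F\cup\{p\}$ in that outcome. Exactly one of those $f$ comparisons is tied, so $\sigma_c$ is odd and $|\sigma_c|<f$. Let $c$ lose to exactly $(\sigma_c+f+1)/2$ members of $Q$ and beat the rest. Its total score in the reference outcome is then $q-f-1$. Members of $Q$ always score at most $f<q-f$. So $p$ wins if the demands are met.

Conversely, suppose that $p$ wins. Then every member of $F$ scores at most $q-f-1$. The sum of their scores does not depend on the manipulators' votes, so each has exactly its reference score. Now consider a vertex $u^2$. Relative to the reference outcome, it gains 1 if its inner demand is unmet, and it loses 2 for each unmet outer demand leaving it. These changes sum to zero only if none of them occurs. Every arc is incident with some $u^2$, so all demands are met. Apply Corollary 1. ∎

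For the randomized cup we need a tournament in which every arc of the demand system helps $p$. The seven-candidate proof in [5] uses a cycle of three candidates. The next lemma gives a cycle of three classes, each of size linear in $m$, in which the benefit of each arc survives all changes to the others.

**Lemma 4** *There are constants $\eta>0$ and $m_0$ such that the following holds for every $m\ge m_0$, every balanced tree with $m$ leaves, and every integer $f\le\eta m$. One can choose disjoint sets $A,B,C$ of $f$ candidates each, a candidate $p$ outside $F=A\cup B\cup C$, and a winner for every pair not contained in $F$, with this property. For every*
$$(u,v)\in(A\times B)\cup(B\times C)\cup(C\times A)$$
*and every choice of winners for the other pairs inside $F$, candidate $p$ is strictly more likely to win the randomized cup when $u$ beats $v$ than when $v$ beats $u$.*

The idea is that members of $C$ rarely survive their first match, so they are compared with $A$ and $B$ by what happens in early rounds. There $B$ helps $p$ and $A$ hurts $p$. Members of $A$ and $B$ meet mostly in later rounds, where $A$ is the more useful.

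**Proof.** Let $\Lambda=2^J$ be a large constant and let $\eta=\Lambda^{-4}$. We take $m$ sufficiently large in terms of $\Lambda$. The constants in $O$, $\Omega$ and $\Theta$ below are absolute.

*The tournament.* Divide the candidates outside $F\cup\{p\}$ into classes $K,E,L,N$ with
$$|K|=\lceil m/\Lambda\rceil,\qquad|E|=\lceil m\Lambda^{-5/2}\rceil,\qquad|L|=\lfloor m/10\rfloor,$$
and with $N$ containing the rest. Results inside each of these four classes are arbitrary. The other results are as follows.

- $p$ loses to $E\cup L$ and beats everyone else.
- $K$ beats everyone outside $K\cup\{p\}$.
- $E$ beats $N$ and $L$, and $N$ beats $L$.
- $A$ beats $E$ and $N$, and loses to $L$.
- $B$ beats $N$ and $L$, and loses to $E$.
- $C$ loses to $E$, $N$ and $L$.

*Blocks.* Let $r$ be the least depth of a leaf. A subtree whose root has depth $r-j$ has *level* $j$. For $0\le j\le r$ there are $\Theta(m/2^j)$ subtrees of level $j$, each with between $2^j$ and $2^{j+1}$ leaves. Subtrees of level $-1$ are single leaves.

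In a given seeding, the *blocks* are the subtrees hanging off the path from $p$ to the root. They have distinct levels. Candidate $p$ wins exactly when no block is won by a member of $E\cup L$.

Call a seeding a *gain* if $p$ wins when $u$ beats $v$ but not when $v$ beats $u$. Call it a *loss* in the opposite case. In either case, $u$ and $v$ meet inside one block, which we call the *main block*. This block contains no member of $K$, since otherwise a member of $K$ would win it in both versions. We must show that gains are more likely than losses.

The *mass* of an event is $m^2$ times its probability. Each placement of $p,u,v$ on three leaves has mass $\Theta(1/m)$. The placements with $u,v$ in a common block of level $j$ have total mass $O(4^j)$. If $v$ must also lie in the subtree that is the sibling of $u$'s leaf, the mass is $O(2^j)$, because that subtree has at most two leaves.

*Basic estimates.* Condition on the occupants of at most $2\Lambda+1$ leaves, none of them in $K$. Consider $n$ further leaves, and a set $Y$ of at most $ym$ candidates that is disjoint from $K$. Filling the leaves one at a time, and using a union bound for the second inequality, gives
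$$\Pr[\text{all }n\text{ are in }L]\le9^{-n},\qquad\Pr[\text{some is in }Y\text{ and none is in }K]=O\bigl(yn\exp(-n/\Lambda)\bigr).\tag{3}$$
We also use $\sum_{j\ge0}2^{aj}\exp(-2^j/\Lambda)=O(\Lambda^a)$ for $a=1,2,3$. These estimates have two consequences.

First, the losses whose main block contains a third member of $F$ have mass
$$\sum_jO\bigl(4^j\cdot\eta2^j\exp(-2^j/\Lambda)\bigr)=O(\eta\Lambda^3)=O(1/\Lambda).\tag{4}$$
Call all other losses *plain*. In a plain loss, the main block lies in $\{u,v\}\cup E\cup N\cup L$.

Second, fix the position of $p$ and the occupants of one block that has at most $2\Lambda$ leaves and no member of $K$. Then
$$\Pr[p\text{ beats the winners of all other blocks}]\ge\tfrac12.\tag{5}$$
To see this, note that a block won by a member of $E\cup L$ either lies entirely in $L$, or meets $E\cup F$ and avoids $K$. By (3), the first possibility has total probability at most $\frac19+\sum_{j\ge0}9^{-2^j}<\frac14$. The second has total probability $O(\Lambda^{-3/2})$, which is below $\frac14$ for large $\Lambda$.

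*Case 1: $u\in B$ and $v\in C$.* There are no plain losses. Indeed, if the main block meets $E$, then a member of $E$ wins it in both versions. If it does not, then $u$ wins it when $u$ beats $v$.

For gains, take any subtree of level 3. Place $u$ and $v$ on two sibling leaves in it, fill its other leaves from $L$, and place $p$ in its sibling subtree. If $u$ beats $v$, then $u$ wins the block. If $v$ beats $u$, then a member of $L$ wins it. There are $\Theta(m)$ subtrees of level 3, each with at most 16 leaves. By (5), the gains have mass $\Omega(1)$.

*Case 2: $u\in C$ and $v\in A$.* In a plain loss, $u$ loses to every member of the main block except possibly $v$. So it meets $v$ in its first match, and $v$ lies in the sibling of $u$'s leaf.

We claim that the main block meets $E$. Suppose it does not. Then a member of $L$ wins the block when $u$ beats $v$. So the block has leaves outside the subtree rooted at the match between $u$ and $v$. All of these leaves are in $L$, since otherwise a member of $N$ would win the block. But $v$ also loses to $L$, so a member of $L$ wins the block in both versions. This contradicts the seeding being a loss.

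By (3), the plain losses therefore have mass
$$\sum_jO\bigl(2^j\cdot\Lambda^{-5/2}2^j\exp(-2^j/\Lambda)\bigr)=O(\Lambda^{-1/2}).$$

For gains, place $p,u,v$ as in Case 1. Fill from $N$ the subtree that supplies the next opponent for the winner of $u$ and $v$. Fill the rest of the block from $L$; this rest is nonempty because the block has level 3. If $u$ beats $v$, then a member of $N$ wins the block. If $v$ beats $u$, then $v$ eliminates that member of $N$ and loses its next match, so a member of $L$ wins the block. By (5), the gains have mass $\Omega(1)$.

*Case 3: $u\in A$ and $v\in B$.* Call the two child subtrees of the main block its *halves*. In a plain loss, the block has no member of $E$ outside the subtree rooted at the match between $u$ and $v$. Otherwise a member of $E$ would win the block when $v$ beats $u$.

It follows that, when $u$ beats $v$, a member of $L$ wins the block. In particular, their match is not the last match of the block, so $u$ and $v$ lie in the same half. The other half lies in $N\cup L$. It must lie entirely in $L$, since a member of $L$ cannot win the block's last match against a member of $N$. By (3), the plain losses have mass
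$$\sum_jO\bigl(4^j\,9^{-2^{j-1}}\bigr)=O(1).$$

For gains, place $u$ and $v$ in the same half of a block of level $J$. These placements have mass $\Omega(\Lambda^2)$, and each half has between $\Lambda/2$ and $\Lambda$ leaves. Require that:

1. the rest of their half lies in $N\cup L$, and no subtree hanging off $u$'s path within that half lies entirely in $L$;
2. the other half contains exactly one member of $E$, and otherwise lies in $N\cup L$.

Filling the block with replacement instead of without it changes probabilities by $O(\Lambda^2/m)$, which is negligible. With replacement, each leaf falls outside $N\cup L$ with probability at most $2/\Lambda$. Given that it falls in $N\cup L$, it is in $L$ with probability at most $1/9$. By the union bound used for (5), the first requirement has probability at least $\frac34(1-2/\Lambda)^\Lambda$. Independently, the second has probability at least $\frac{\Lambda}{2}\Lambda^{-5/2}(1-2/\Lambda)^\Lambda$. So both hold with probability $\Omega(\Lambda^{-3/2})$.

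When both hold, $u$ and $v$ meet, and the winner of their match wins their half. It then faces the member of $E$, whom $u$ beats and $v$ does not. By (5), the gains have mass $\Omega(\Lambda^{1/2})$.

Adding (4) to the plain losses, we obtain the following masses.

| $(u,v)$ in | Gains | Losses |
|---|---|---|
| $B\times C$ | $\Omega(1)$ | $O(\Lambda^{-1})$ |
| $C\times A$ | $\Omega(1)$ | $O(\Lambda^{-1/2})$ |
| $A\times B$ | $\Omega(\Lambda^{1/2})$ | $O(1)$ |

None of these estimates depends on the other results inside $F$. For a large enough constant $\Lambda$, gains exceed losses in every row. ∎

**Theorem 6** *Assume ETH. For the randomized cup with $m$ sufficiently large,* CONSTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0\lfloor\eta m/4\rfloor^2$.*

**Proof.** Let $k=\lfloor\eta m/4\rfloor$ and take the system of Lemma 3 with $s=3$. Apply Lemma 4 with $f=4k$, identifying the vertices $u^1$, $u^2$ and $u^3$ with the members of $A$, $B$ and $C$ respectively. Every arc then lies in $(A\times B)\cup(B\times C)\cup(C\times A)$. Give each arc its demand as a threshold. Fix the other results inside $F$ arbitrarily, and fix all remaining results as in Lemma 4.

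By that lemma, the winning probability of $p$ is a strictly increasing function of the set of arcs won by their tails. Let $\pi$ be its value on the set of all arcs. We can compute $\pi$ by listing the $m!$ seedings. All winning probabilities are multiples of $1/m!$. So $p$ wins with probability above $r=\pi-1/(2\cdot m!)$ exactly when every demand is met. Apply Corollary 1. ∎

### 4.1.2 Easiness results

The matching upper bounds use standard dynamic programming and need no hypothesis.

**Theorem 7** *For $m\ge3$, the exponent of* CONSTRUCTIVE CW-MANIPULATION *is at most:*

- *$m-2$ for every scoring protocol;*
- *$m-1$ for maximin;*
- *$\binom m2$ for STV, Copeland and the randomized cup;*
- *$1$ for plurality with runoff.*

**Proof.** Suppose that each manipulator contributes its weight times a vector chosen from a fixed finite subset of $\mathbb Z^g$. There are $O(W^g)$ possible partial sums. Adding one manipulator at a time, we can list all attainable totals in time $W^g\operatorname{poly}(\ell)$. It remains to choose $g$ tallies that decide the outcome.

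For a scoring protocol, rank $p$ first. The other $m-1$ scores have a known sum, so $g=m-2$ suffices.

For maximin, ranking $p$ first is again harmless, and it fixes the score of $p$. Each rival must have an opponent against whom its margin is below that score, or at most that score if $p$ has priority over it. Try each of the constantly many choices of opponents, and track those $m-1$ margins.

For Copeland and the randomized cup, track all $\binom m2$ margins.

For STV, try each elimination order that leaves $p$ as the winner. In a round with $j$ candidates the supports have a known sum, so $j-1$ tallies determine them. In total, $g=\sum_{j=2}^m(j-1)=\binom m2$.

For plurality with runoff, try each possible opponent $c$ of $p$ in the runoff. In a successful manipulation, move to the top of each manipulator's vote whichever of $p$ and $c$ it ranks higher. This preserves both the finalists and the margin between them. So it suffices to split the manipulators into those who rank $p$ first and those who rank $c$ first, and $g=1$. ∎

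## 4.2 New results on *destructive* manipulation

### 4.2.1 Hardness results

Two of the quadratic bounds carry over.

**Theorem 8** *Assume ETH. For STV with $m\ge8$,* DESTRUCTIVE CW-MANIPULATION *has $\xi(m)\ge c_0\lfloor(m-4)/2\rfloor^2$.*

**Proof.** In the election built for Theorem 4, the winner is always $p$ or $h$. So $h$ can be kept from winning exactly when the partition exists. Apply Corollary 1. ∎

**Theorem 9** *For the randomized cup with any sufficiently large fixed $m$,* DESTRUCTIVE CW-MANIPULATION *is NP-complete. Under ETH, it has $\xi(m)\ge c_0\lfloor\eta m/4\rfloor^2$.*

**Proof.** The problem is in NP because the number of seedings is constant.

For hardness, repeat the construction of Theorem 6 with two changes. Let $h$ be the candidate called $p$ in Lemma 4, and identify the vertices $u^1$, $u^2$ and $u^3$ with the members of $C$, $B$ and $A$ respectively. Every arc is now the reverse of a pair covered by Lemma 4. So the winning probability of $h$ is a strictly decreasing function of the set of arcs won by their tails. Let $\pi$ be its value on the set of all arcs. Then $h$ wins with probability below $r=\pi+1/(2\cdot m!)$ exactly when every demand is met. Apply Corollary 1. ∎

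### 4.2.2 Easiness results

**Theorem 10** *For $m\geq3$, the exponent of* DESTRUCTIVE CW-MANIPULATION *is at most $\binom m2$ for STV and the randomized cup, and at most 1 for plurality with runoff.*

**Proof.** For the two deterministic protocols, apply Theorem 7 to each candidate other than $h$. For the randomized cup, list the attainable margins as in that proof and compute the winning probability of $h$ for each. ∎

For the remaining protocols the exponent is 0, by Theorem 1.

# 5 Conclusions and future research

The thresholds of [4] locate the number of candidates at which weighted manipulation becomes NP-complete. We have measured how the difficulty grows beyond that point. The tables below collect the results. Entries marked with an asterisk are the hardness results of this paper, and the lower bounds on $\xi$ assume ETH.

| Protocol | NP-complete at | Lower bound on $\xi$ | Upper bound on $\xi$ |
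|---|---|---|---|
| *STV* | 3 | $\Omega(m^2)$* | $\binom m2$ |
| *Copeland* | 4 | $\Omega(m^2)$* | $\binom m2$ |
| *randomized cup* | 7 | $\Omega(m^2)$* | $\binom m2$ |
| *Borda*, *veto*, any scoring protocol with $\alpha_2>\alpha_m$ | 3 | $\Omega(m)$* | $m-2$ |
| *maximin* | 4 | $\Omega(m)$* | $m-1$ |
| *plurality with runoff* | 3 | – | 1 |
| *plurality*, *regular cup* | in P | 0 | 0 |

The exponent of CONSTRUCTIVE CW-MANIPULATION

| Protocol | NP-complete at | Lower bound on $\xi$ | Upper bound on $\xi$ |
|---|---|---|---|
| *STV* | 3 | $\Omega(m^2)$* | $\binom m2$ |
| *randomized cup* | every large $m$* | $\Omega(m^2)$* | $\binom m2$ |
| *plurality with runoff* | 3 | – | 1 |
| scoring protocols, *maximin*, *Copeland*, *regular cup* | in P | 0 | 0 |

The exponent of DESTRUCTIVE CW-MANIPULATION

Suppose that a designer wants constructive manipulation to take time about $W^e$ in the worst case, for some large $e$. Under ETH, $\Theta(\sqrt e)$ candidates are necessary and sufficient with STV, Copeland or the randomized cup. With Borda, veto or maximin the number is $\Theta(e)$. With plurality with runoff, no number suffices.

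Our upper and lower bounds differ by constant factors, which we have not tried to optimize, so they do not rank the protocols for small $m$. Exact exponents would do so. For veto, finding the exact exponent is essentially the bin packing question left open in [3]. Theorem 9 also uses a large constant, and it does not identify the least number of candidates at which destructive manipulation of the randomized cup is hard. Finally, the bounds concern the worst case, and we do not know whether the three classes remain distinct under natural distributions of votes and weights.
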